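# Combinatorial Bandits without Total Order: Nonlinear Rewards and the Need for Temporary Pessimism

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study combinatorial bandits in which the outcome distribution of every arm depends on the selected set. The only link between different sets is the *weak optimal set consistency* assumption of Yang et al. (2021): an arm of the optimal set does no worse in any other set. Their analysis applies when rewards add and any $k$ of the $n$ arms may be selected.

We show that this assumption suffices for arbitrary feasible families, monotone nonlinear rewards, probabilistically triggered arms and approximation oracles. An oracle-efficient index policy has regret $\tilde O(B\sqrt{nMT})$, where $B$ is the smoothness constant and $M$ bounds the expected total outcome of a round. Up to logarithms, this is the minimax rate even for arms with fixed distributions. In particular, the optimal $\tilde O(\sqrt{nT})$ rate for assortments with prices holds on a nonparametric class of choice models containing the multinomial logit. Optimism cannot give this guarantee: the usual UCB algorithm can have linear regret, and every optimistic index policy has worst-case regret $\Omega(T^{2/3})$. Our policy temporarily pushes an arm's index below its confidence bound.

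## 1 Introduction

In a combinatorial bandit problem, a learner repeatedly selects a set of arms and observes their outcomes. The standard theory (Chen et al., 2013; Wang and Chen, 2017) handles any feasible family and any smooth monotone reward, given an offline oracle. It assumes that an arm's distribution is the same in every set. This is doubtful whenever people generate the outcomes, since the appeal of a product depends on what is shown beside it.

Yang, Ren, Dhillon and Sanghavi (2021) replaced this equality by an inequality, imposed only on the arms of the optimal set $s^*$. Arms then have no intrinsic values and no total order. They proved that UCB still has regret $\tilde O(k^2\sqrt{nT})$ for choosing $k$ arms with the largest expected sum. Their proof follows the threshold between the top $k$ indices and the rest, and so is tied to that objective.

We ask whether their inequality can replace fixed distributions in the general theory. It can, at the same minimax rate up to logarithms, but a different algorithmic principle is needed.

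### 1.1 A failure of optimism, a temporary penalty, and the key lemma

Let $P(a|s)$ be the mean outcome of arm $a$ under set $s$, and let $q(a|s)$ be the probability of observing it. Call $\mu_a=\min\{P(a|s):q(a|s)>0\}$ the *floor* of the arm.

Suppose a learner keeps its index above the floor. Each set that the index recommends may reveal a mean just $\gamma$ below the index. Certifying this drop takes about $\gamma^{-2}$ rounds, and it can happen $\gamma^{-1}$ times. With $\gamma=T^{-1/3}$, the learner loses $\gamma$ in every round.

Our index anticipates the next drop. After certifying a relative drop of order $\delta$, it lowers the confidence bound permanently. It also multiplies the index by $1-\delta$ for a time proportional to $1/\delta$. During that time, no set can disappoint at this scale. The penalty takes the index below the floor only if the confidence bound is already close to the floor, and this happens just a few times per scale.

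The following lemma makes this precise. Here $u_a(t)$ is the index, $s(t)$ is the selected set, $\kappa$ sets the length of penalties, and $\Lambda=3\ln(2nT)$.

**Lemma 1 (Dynamics of the index).** *Run Algorithm 1 with an integer $\kappa\in[1,T]$ and any oracle. For every arm $a$,*

$$\mathbb E\sum_{t=1}^T\big(\mu_a-u_a(t)\big)_+\le 11\Lambda^2\kappa\mu_a+\frac1n,\tag{1}$$

$$\mathbb E\sum_{t=1}^T q(a|s(t))\big(u_a(t)-P(a|s(t))\big)_+\le\frac{1548\Lambda^2T}{\kappa}+\frac{\kappa}{T}\,\mathbb E\sum_{t=1}^Tq(a|s(t))P(a|s(t)).\tag{2}$$

For $\kappa\approx\sqrt T$, the index therefore lies between the floor and the *current* mean, up to a total error of $\tilde O(\sqrt T)$. Both bounds control positive parts, so we never need errors in different rounds to cancel. This is what permits nonlinear rewards.

Our **main contributions** are:

- We prove an $O(B\sqrt{nMT}\log^2(2nT))$ regret bound for general combinatorial bandits under weak optimal set consistency, with any approximation oracle (Theorem 3). We also give a logarithmic gap-dependent bound (Theorem 4). Both are optimal up to logarithmic factors.
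- We obtain $\tilde O(\sqrt{nT})$ regret for priced assortments and for cascades with set-dependent preferences (Corollary 5). We also cover rewards that depend on entire distributions (Corollary 8).
- We prove that every optimistic index policy has worst-case regret $\Omega(T^{2/3})$ in this model (Theorem 7).

## 2 Motivation and Related Work

| Algorithm | Regret | Objective | Dependence on the set |
|---|---|---|---|
| CombUCB1 (Kveton et al., 2015) | $\tilde O(\sqrt{knT})$ | sum, any family | none |
| CUCB (Wang and Chen, 2017) | $\tilde O(B\sqrt{knT})$ | monotone, triggered arms | none |
| MNL-Bandit (Agrawal et al., 2019) | $\tilde O(\sqrt{nT})$ | revenue with prices | multinomial logit |
| UCB (Yang et al., 2021) | $\tilde O(k^2\sqrt{nT})$ | sum, all $k$-subsets | Assumption 1 |
| Algorithm 1 | $\tilde O(B\sqrt{MnT})$ | all of the above | Assumption 1 |

*Table 1: Leading regret terms. A set can trigger at most $k$ arms, so one may always take $M\le k$. For choice feedback, $M=1$.*

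**Fixed distributions.** Our smoothness condition follows Wang and Chen (2017). Chen et al. (2016) treat rewards that depend on more than the means. Recent work on monotone stochastic optimization (Agarwal et al., 2024; Zhuo and Nagarajan, 2026) also assigns each arm a single distribution.

**Partially specified models.** Weak optimal set consistency constrains the environment without determining it. Appel and Kosoy (2025) develop a general theory of such models, without computational efficiency. They also note that averaging past outcomes can be persistently overoptimistic. For a related problem in Markov games, Tian et al. (2021) obtain $T^{2/3}$ regret with an optimistic algorithm.

**Importance weighting.** Adversarial algorithms can handle rewards that depend on other selected arms, as in dueling bandits (Zimmert and Seldin, 2021; Saha and Gaillard, 2022). This offers another route for additive rewards with exact optimization, and we do not regard that case as our contribution. It estimates each arm's mean averaged over the selected sets. Such averages do not determine a nonlinear reward.

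**Limits of optimism and borrowed tools.** Optimism can lose instance-dependent factors in linear bandits (Lattimore and Szepesvári, 2017) and dimension factors under graph feedback (Wen et al., 2025). Here it loses a power of $T$. Our random block lengths are in the spirit of randomized multilevel estimation (Rhee and Glynn, 2015) and of multiscale tests for nonstationarity (Auer et al., 2019; Wei and Luo, 2021).

## 3 Problem Setup and Assumptions

### 3.1 Notations and Definitions

There are $n$ arms and a finite family $\mathcal S$ of actions. We call the actions *sets*, although they may carry more information, such as an order.

Selecting $s$ reveals a random collection $O$ of arms and outcomes $X_a\in[0,1]$ for $a\in O$. This observation is independent of the past given $s$. Its unknown law may depend arbitrarily on $s$, and outcomes may be correlated. Write

$$q(a|s)=\Pr(a\in O),\qquad P(a|s)=\mathbb E[X_a\mid a\in O].$$

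Terms with $q(a|s)=0$ are omitted from sums, and every arm is observable under some set. The learner knows a number $M\in[1,n]$ such that $\sum_aq(a|s)P(a|s)\le M$ for all $s$.

The expected reward of $s$ is $V(s)$, and $s^*$ maximizes $V$. A function $r(s,u)$ predicts the reward of $s$ from a vector $u\in[0,1]^n$. For $\alpha\in(0,1]$, an *$\alpha$-oracle* takes $u$ and returns a possibly random $s$ with $\mathbb E\,r(s,u)\ge\alpha\max_{s'}r(s',u)$. The regret is

$$R_\alpha(T)=\mathbb E\sum_{t=1}^T\big(\alpha V(s^*)-V(s(t))\big),\qquad R(T)=R_1(T).$$

### 3.2 Consistency and Smoothness

**Assumption 1 (Weak optimal set consistency; Yang et al., 2021).** *If $q(a|s)>0$ and $q(a|s^*)>0$, then $P(a|s)\ge P(a|s^*)$.*

We measure departures from this assumption by

$$\zeta=\sum_aq(a|s^*)\big(P(a|s^*)-\mu_a\big).$$

Assumption 1 holds exactly when $\zeta=0$.

**Assumption 2 (Monotone smoothness).** *For all $s\in\mathcal S$ and $u\in[0,1]^n$,*

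$$r(s,u)-V(s)\le B\sum_aq(a|s)\big(u_a-P(a|s)\big)_+,\tag{3}$$

$$V(s^*)-r(s^*,u)\le B\sum_aq(a|s^*)\big(P(a|s^*)-u_a\big)_+.\tag{4}$$

Each inequality concerns a single set. Assumption 2 thus imposes no relation between the outcomes of different sets.

### 3.3 Models Covered by the Assumptions

**Sums.** Let all arms of $s$ be observed, and put $r(s,u)=\sum_{a\in s}u_a$. Then $B=1$. The two feedback models of Yang et al. have $M=k$ and $M=1$.

**Monotone rewards with triggered arms.** Let $V(s)=r(s,p)$, where $p$ is the vector of means under $s$. Suppose $r(s,\cdot)$ is nondecreasing and $|r(s,u)-r(s,p)|\le B\sum_aq(a|s)|u_a-p_a|$. These are the conditions of Wang and Chen (2017), who verify them for influence maximization. Applying them at $\max(u,p)$ gives (3), and applying them at $\min(u,p)$ gives (4).

**Cascades.** A user scans a list $s=(a_1,\dots,a_k)$ until the first click. Let $p_i=P(a_i|s)$ be the click probability given that position $i$ is reached. Then $V(s)=1-\prod_i(1-p_i)$. With $r(s,u)=1-\prod_i(1-u_{a_i})$, telescoping gives

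$$r(s,u)-V(s)=\sum_iq(a_i|s)(u_{a_i}-p_i)\prod_{j>i}(1-u_{a_j}).$$

Hence Assumption 2 holds with $B=1$, and $M=1$.

**Assortments with prices.** Let $\mathcal S$ be closed under taking subsets, and let product $a$ have a known price $c_a\in[0,1]$. A customer offered $s$ buys $a\in s$ with probability $\pi(a|s)$ and nothing with probability $\pi(0|s)$. Thus $V(s)=\sum_{a\in s}c_a\pi(a|s)$. As in Agrawal et al. (2019), we take the odds $v(a|s)=\pi(a|s)/\pi(0|s)$ to lie in $(0,1]$.

The multinomial logit (MNL) model says that $v(a|s)$ does not depend on $s$. We require only

$$v(a|s)\ge v(a|s^*)\quad\text{for all }s\text{ and all }a\in s\cap s^*.\tag{5}$$

This allows preference reversals and cycles, and leaves the odds of all other products free.

**Proposition 2.** *Under (5), the assortment problem satisfies Assumptions 1 and 2 with $B=4$ and $M=1$. One offline MNL optimization over $\mathcal S$ implements an exact oracle.*

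The proof is in Appendix B.

### 3.4 An Illustrative Example

Consider the lists $s_1=(a,b)$, $s_2=(b,a)$ and $s_3=(c)$. Only the first position earns money, with

$$r(s_1,u)=u_a,\qquad r(s_2,u)=u_b,\qquad r(s_3,u)=u_c/3.$$

Customers always choose the last product shown. The rewards are therefore $0$, $0$ and $1/3$, and both assumptions hold.

CUCB pools each arm's observations across sets and caps its indices at one. The pooled means of $a$ and $b$ always sum to one, so one of their indices is at least $1/2$. CUCB never selects $s_3$, and its regret is $T/3$.

## 4 Algorithm and Regret Analysis

### 4.1 Algorithm

The algorithm plays in blocks and holds the set fixed within each block. It keeps a confidence bound $U_a$ on the floor of each arm. A *mark* at level $j$ records a relative shortfall of order $\delta_j=2^{-j}$ or more.

> **Algorithm 1: Upper confidence bounds with temporary penalties**
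>
> **Input:** horizon $T$, integer $\kappa\in[1,T]$, oracle.
>
> **Initialize:** $U_a=1$ for all $a$. The levels are $j=0,\dots,J$, where $J=\lceil\log_2(T/\kappa)\rceil$.
>
> **For** blocks $b=1,2,\dots$, until $T$ rounds have been played:
>
> 1. Call $(a,j)$ *active* if it was marked in one of the previous $2^j\kappa$ blocks. Set $u_a=(1-\delta)U_a$, where $\delta$ is the largest $\delta_j$ with $(a,j)$ active, or $0$ if there is none.
> 2. Obtain $s$ from the oracle at $u$. Independently draw a positive integer $\ell$ with $\Pr(\ell\ge x)=1/x$ for $x=1,2,\dots$. Play $s$ for $\ell$ rounds.
> 3. For each inactive $(a,j)$, let $m=\lceil128\Lambda/(\delta_j^2U_a)\rceil$. Mark $(a,j)$ if $a$ was observed at least $m$ times in this block and its first $m$ outcomes average at most $(1-3\delta_j/8)U_a$.
> 4. For each arm with a new mark, multiply $U_a$ by $1-\delta/4$, where $\delta$ is its largest newly marked $\delta_j$.

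The algorithm makes one oracle call per block. It has no other access to $\mathcal S$ or $r$, and it does not use $B$.

### 4.2 Regret Bound

**Theorem 3 (Gap-independent regret upper bound).** *Let Assumption 2 hold and let $T\ge n/M$. With any $\alpha$-oracle and $\kappa=\lceil\sqrt{nT/M}\rceil$, Algorithm 1 satisfies*

$$R_\alpha(T)\le1600\,B\Lambda^2\sqrt{nMT}+B\zeta T.$$

*Under Assumption 1, the last term vanishes.*

The proof does not use the optimality of $s^*$. The bound holds against any comparison set that satisfies (4), with $\zeta$ defined for that set.

**Theorem 4 (Gap-dependent regret upper bound).** *Let Assumptions 1 and 2 hold. Suppose $V(s^*)-V(s)\ge\epsilon$ for all $s\ne s^*$, where $0<\epsilon\le B$. Given $B$ and an oracle that returns the two best sets for $r(\cdot,u)$, an algorithm that does not know $\epsilon$ achieves*

$$R(T)=O\!\left(\frac{B^2nM\log(2T)}{\epsilon}\,\log^4\frac{2BnM}{\epsilon}\right).$$

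Theorem 3 and Section 3.3 give the following.

**Corollary 5.** *For $T\ge n$, Algorithm 1 has regret $O(\sqrt{nT}\log^2(2nT))$ for priced assortments satisfying (5), and for cascades satisfying Assumption 1.*

Under a cardinality constraint, both oracles run in polynomial time. Cascades need only sorting, and the MNL problem is solved by Rusmevichientong et al. (2010).

### 4.3 Proofs

We prove Lemma 1 and Theorem 3 here, using two elementary lemmas from Appendix A. Theorem 4 is proved in Appendix C.

Let $K\le T$ be the number of blocks begun by round $T$. For the analysis, let the last block run to completion, including its tests. Put $H=\sum_{x=1}^T1/x$. The definitions give

$$H\le\Lambda,\qquad J+1\le\Lambda,\qquad T/\kappa\le2^J<2T/\kappa.$$

Fix an arm and drop its subscript.

*Proof of (1).* If $\mu<e^{-\Lambda}$, the sum is at most $Te^{-\Lambda}\le1/n$. So assume $\mu\ge e^{-\Lambda}$.

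Call a level-$j$ mark *false* if it is made in a block with $P(a|s)\ge(1-\delta_j/4)U$. Let $G$ be the event that the arm receives no false mark. By Lemma 10(a),

$$\Pr(G^c)\le T(J+1)e^{-\Lambda}.$$

On $G$, each update leaves $U$ above the current mean. Hence $U\ge\mu$ throughout. We now work on $G$.

Call a block *low at level $j$* if that level is active and $(1-\delta_j)U<\mu$. A block with $u<\mu$ is low at the level $j$ that defines $u$. Since $U\ge\mu$, such a block has $\mu-u\le\delta_j\mu$.

Let $j\ge1$, and consider the first block that is low at level $j$. At its start, $U<\mu/(1-\delta_j)$. Each later level-$j$ mark multiplies $U$ by at most $1-\delta_j/4$. We have

$$(1-\delta/4)^6\le1-\delta\qquad\text{for }0\le\delta\le1/2,$$

because the left side is convex and the inequality holds at both endpoints. So at most five further level-$j$ marks can occur.

Every block that is low at level $j$ lies in the lifetime of one of these marks, or of the mark that was already active. There are thus at most $6\cdot2^j\kappa$ such blocks, and together they contribute at most $6\kappa\mu$.

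Each level-$0$ mark multiplies $U$ by $3/4$. There are at most $\ln(1/\mu)/\ln(4/3)\le4\Lambda$ such marks, and each contributes at most $\kappa\mu$.

Writing $u_b$ for the index in block $b$, we conclude that

$$\mathbb E\sum_{b\le K}(\mu-u_b)_+\le(6J+4\Lambda)\kappa\mu+T\mu\Pr(G^c)\le11\Lambda\kappa\mu.$$

By Lemma 9, passing from blocks to rounds costs a factor $H\le\Lambda$. ∎

*Proof of (2).* Condition on the history and on the set selected for block $b$. Write $p=P(a|s)$ and $q=q(a|s)$. Let $\theta_{b,j}$ be the conditional probability that level $j$ is marked in this block. We claim that

$$q(u-p)_+\le\delta_J\,qp+258\Lambda\sum_{j=0}^J2^j\theta_{b,j}.\tag{6}$$

We may assume $q>0$ and $u>p$. Put $g=1-p/U\in(0,1]$, so that $u-p\le gU$.

If $g\le\delta_J/2$, then $U\le2p$, and so $q(u-p)\le\delta_Jqp$.

Otherwise $\delta_j/2<g\le\delta_j$ for some level $j$. *This level is inactive*: if it were active, we would have $u\le(1-\delta_j)U\le p$. Lemma 10(b) therefore applies and gives

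$$q(u-p)\le q\delta_jU\le258\Lambda\,2^j\theta_{b,j}.$$

This proves (6).

Active levels are not tested, so level $j$ receives at most $1+K/(2^j\kappa)$ marks. Its expected number of marks is $\mathbb E\sum_{b\le K}\theta_{b,j}$. By Lemma 9, the last term of (6), summed over rounds, has expectation at most

$$258\Lambda H\sum_{j=0}^J\Big(2^j+\frac{\mathbb EK}{\kappa}\Big)\le258\Lambda\Big(\frac{4HT}{\kappa}+\frac{2(J+1)T}{\kappa}\Big)\le\frac{1548\Lambda^2T}{\kappa}.$$

For the first term of (6), use $\delta_J\le\kappa/T$. ∎

*Proof of Theorem 3.* In a round with index vector $u$ and set $s$,

$$\alpha V(s^*)-V(s)=\alpha\big[V(s^*)-r(s^*,u)\big]+\big[\alpha r(s^*,u)-r(s,u)\big]+\big[r(s,u)-V(s)\big].$$

The middle terms have a nonpositive expected sum. This follows from the oracle's guarantee, since block lengths are independent of its answers.

By (4), the first term is at most $B\zeta+B\sum_aq(a|s^*)(\mu_a-u_a)_+$. We bound its sum using (1) and $\sum_aq(a|s^*)\mu_a\le M$. We bound the sum of the third terms using (3) and (2). Altogether,

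$$R_\alpha(T)\le B\Big(\zeta T+11\Lambda^2\kappa M+1+\frac{1548\Lambda^2nT}{\kappa}+\kappa M\Big).$$

The chosen $\kappa$ is at most $T$ and lies between $\sqrt{nT/M}$ and $2\sqrt{nT/M}$. Substituting gives the theorem. ∎

## 5 Regret Lower Bounds

**All algorithms.** Arms with fixed distributions satisfy Assumption 1, so known lower bounds apply. Kveton et al. (2015) consider sums over $n/k\ge2$ disjoint sets of size $k$. They prove a minimax lower bound of $\Omega(\sqrt{knT})$ for $T\ge n/k$. They also prove an asymptotic lower bound of $\Omega(kn\log T/\epsilon)$ for consistent algorithms. These instances have $M=k$. Scaling their rewards by $B$ shows that Theorems 3 and 4 are worst-case optimal up to logarithmic factors.

For MNL assortments of size at most $k$, with $2\le k\le n/4$ and $T\ge n$, Chen and Wang (2018) prove a lower bound of $\Omega(\sqrt{nT})$. This matches Corollary 5 up to logarithms.

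**Optimistic algorithms.** The example of Section 3.4 exploits pooled averages. We now show that no other choice of confidence bounds can attain Theorem 3.

**Definition 6 (Optimistic index policy).** An index policy computes a vector $u(t)$ by any rule and selects a maximizer of $r(\cdot,u(t))$. The rule may be randomized and may use the full history, $T$, $\mathcal S$ and $r$. Consider environments with $V(s)=r(s,P(\cdot|s))$ that have a unique optimum and satisfy Assumption 1. The policy is *optimistic* if, in each of them, with probability at least $7/8$, we have $u_a(t)\ge P(a|s^*)$ for all $t\le T$ and all arms observed under $s^*$.

**Theorem 7 (Regret lower bound for optimism).** *For every $T$, there are a family $\mathcal S$ and a monotone concave reward, with $n=M=B=1$, such that every optimistic index policy has*

$$R(T)\ge\lfloor T^{1/3}\rfloor^2/192$$

*in an environment satisfying Assumptions 1 and 2.*

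Algorithm 1 has regret $O(\sqrt T\log^2(2T))$ on this problem. To make the actions literal subsets of equal size, one can label them with $O(\log T)$ extra arms whose outcomes are zero.

*Proof.* Put $N=\lfloor T^{1/3}\rfloor$, $\gamma=1/(4N)$ and $x_j=1/2+j\gamma$. The sets $s_0,\dots,s_N$ all observe the same arm, and

$$r(s_j,u)=1+\frac{j\gamma}{2N}-(x_j-u)_+.$$

In environment $\mathcal E_i$, for $0\le i\le N$, the outcome under $s_j$ is Bernoulli with mean $x_{\max(i,j-1)}$. Then $V(s_j)=1+j\gamma/(2N)$ for $j\le i$, and $V(s_j)\le1-\gamma/2$ for $j>i$. So $s_i$ is the unique optimum. Its mean $x_i$ is the smallest of all, which gives Assumption 1. Assumption 2 holds because $r$ is nondecreasing and $1$-Lipschitz in $u$.

Fix $i\ge1$. Let $F_i$ be the event that the policy selects some $s_j$ with $j<i$ by time $T$, having previously played $s_i$ at most $N^2/2$ times. If $u\ge x_i$, then $r(s_i,u)>r(s_j,u)$ for all $j<i$. Optimism therefore gives $\Pr_i(F_i)\le1/8$.

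Stop the interaction when the policy selects a set $s_j$ with $j<i$, or selects $s_i$ more than $N^2/2$ times, before that outcome is revealed. The stopped history determines $F_i$. Up to this point, $\mathcal E_0$ and $\mathcal E_i$ differ only on plays of $s_i$. Each such play contributes divergence

$$\mathrm{kl}(x_{i-1},x_i)\le\frac{\gamma^2}{x_i(1-x_i)}\le\frac1{3N^2}.$$

The total divergence is thus at most $1/6$. Pinsker's inequality gives $\Pr_0(F_i)\le1/8+1/\sqrt{12}<5/12$.

Now work in $\mathcal E_0$, where every set other than $s_0$ costs at least $\gamma/2$. If the probability of ever selecting $s_0$ is at most $1/2$, then $R(T)\ge\gamma T/4\ge N^2/16$.

Otherwise, for each $i\ge1$, with probability at least $1/12$ the policy selects $s_0$ and $F_i$ fails. On that event it plays $s_i$ more than $N^2/2$ times. Summing over $i$,

$$R(T)\ge N\cdot\frac1{12}\cdot\frac{N^2}{2}\cdot\frac\gamma2=\frac{N^2}{192}.\qquad∎$$

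The construction uses a saturating reward. It does not rule out optimism for special objectives such as sums.

## 6 Beyond Rewards Determined by Means

The expected maximum of several outcomes, or an expected utility of their sum, depends on more than their means. The same index handles such rewards.

Let each set have at most $k$ arms, all observed, with outcomes that are independent given the set. Let $V(s)=\mathbb E f(s,X)$, where $f\ge0$ is known, nondecreasing and $B$-Lipschitz in each coordinate. An $\alpha$-oracle now takes one finitely supported distribution per arm, as in Chen et al. (2016).

**Assumption 3 (Consistency in distribution).** *For all $s$, all $a\in s\cap s^*$ and all $x$, we have $\Pr(X_a\ge x\mid s)\ge\Pr(X_a\ge x\mid s^*)$.*

**Corollary 8.** *Under Assumption 3 and for $T\ge n/k$, an oracle-efficient algorithm has $R_\alpha(T)=O(B\sqrt{knT}\log^2(2nT))$.*

*Proof.* Round the outcomes down to multiples of $1/T$. This changes the regret by at most $Bk$. For $i=1,\dots,T$, create an auxiliary arm $(a,i)$ with outcome $\mathbf 1\{X_a\ge i/T\}$. There are $nT$ auxiliary arms, with $M=kT$ and $\zeta=0$.

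Given an index vector $u$, sort each sequence $(u_{a,i})_i$ into nonincreasing order. The sorted sequence $u^\downarrow_a$ is the survival function of a variable $Y_a$ on the grid. Define $r(s,u)=\mathbb Ef(s,Y)$, with the $Y_a$ independent.

Let $p_{a,i}=\Pr(X_a\ge i/T\mid s)$. Couple $Y_a$ and the rounded $X_a$ by their quantiles, independently across arms. Then

$$\mathbb E(Y_a-X_a)_+=\frac1T\sum_i(u^\downarrow_{a,i}-p_{a,i})_+\le\frac1T\sum_i(u_{a,i}-p_{a,i})_+.$$

For the inequality, note that $p_{a,i}$ is nonincreasing in $i$. Swapping an out-of-order pair of indices therefore never increases $\sum_i\varphi(u_{a,i}-p_{a,i})$ when $\varphi$ is convex. The same argument bounds $\mathbb E(X_a-Y_a)_+$.

Since $f(s,y)-f(s,x)\le B\sum_a(y_a-x_a)_+$, Assumption 2 holds with constant $B/T$. Apply Theorem 3 with comparison set $s^*$. ∎

## Appendix A: Technical Results

**Lemma 9 (Blocks and rounds).** *Let $b(t)$ be the block containing round $t$. Suppose each $Z_b\ge0$ is determined before the length $\ell_b$ is drawn. Then*

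$$\mathbb E\sum_{t=1}^TZ_{b(t)}\le H\,\mathbb E\sum_{b\le K}Z_b.$$

*Moreover, $H\,\mathbb EK\le2T$.*

*Proof.* Block $b$ contributes at most $\min(\ell_b,T)$ rounds. This variable has mean $H$ and is independent of $Z_b\mathbf 1\{b\le K\}$, which proves the first claim. The same independence gives $H\,\mathbb EK=\mathbb E\sum_{b\le K}\min(\ell_b,T)$. The blocks before the last have total length below $T$, so this is at most $2T$. ∎

**Lemma 10 (Validity and power of the tests).** *Condition on the history and on the set $s$ of a block. Let $(a,j)$ be inactive, with $q=q(a|s)>0$. Write $p=P(a|s)$, $U=U_a$ and $\delta=\delta_j$.*

*(a) If $p\ge(1-\delta/4)U$, then $(a,j)$ is marked with probability at most $e^{-\Lambda}$.*

*(b) If $p\le(1-\delta/2)U$, then $(a,j)$ is marked with probability at least $q\delta^2U/(258\Lambda)$.*

*Proof.* Imagine playing $s$ forever. Let $\sigma$ be the round of the $m$-th observation of $a$, and let $\bar X$ be the average of the first $m$ observed outcomes. The observed outcomes are i.i.d. with mean $p$, and independent of the rounds in which they occur. So $\bar X$, $\sigma$ and $\ell$ are independent. With $x=(1-3\delta/8)U$, a mark occurs exactly when $\ell\ge\sigma$ and $\bar X\le x$.

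For (a), the Chernoff bound gives $\Pr(\bar X\le x)\le\exp(-m(p-x)^2/(2p))$. The ratio $(p-x)^2/p$ increases in $p$ for $p\ge x$. Evaluating it at $p=(1-\delta/4)U$ bounds the probability by $\exp(-m\delta^2U/128)\le e^{-\Lambda}$.

For (b), each outcome has variance at most $p\le U$, and $x-p\ge\delta U/8$. Chebyshev's inequality gives $\Pr(\bar X>x)\le64/(m\delta^2U)\le1/2$. Jensen's inequality gives

$$\Pr(\ell\ge\sigma)=\mathbb E[1/\sigma]\ge1/\mathbb E\sigma=q/m.$$

Since $m\le129\Lambda/(\delta^2U)$, the claim follows. ∎

## Appendix B: Proof of Proposition 2

Declare $a\in s$ observed when the customer buys $a$ or buys nothing. Its outcome is $1$ in the first case and $0$ in the second. Then

$$q(a|s)=\pi(a|s)+\pi(0|s),\qquad P(a|s)=\frac{v(a|s)}{1+v(a|s)}.$$

So $M=1$ is valid, and (5) is Assumption 1.

Let $\phi(x)=x/(1-x)$ for $x\le1/2$, and $\phi(x)=1$ otherwise. This function is nondecreasing and $4$-Lipschitz, and $\phi(P(a|s))=v(a|s)$. Define

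$$F(s,u)=\frac{\sum_{a\in s}c_a\phi(u_a)}{1+\sum_{a\in s}\phi(u_a)},\qquad r(s,u)=\min\Big\{F(s,u),\ \min_{a\in s}c_a\Big\},$$

with $r(\emptyset,u)=0$. The inequality $F(s,u)\ge\lambda$ is equivalent to $\sum_{a\in s}(c_a-\lambda)\phi(u_a)\ge\lambda$, and likewise for equality. Also, for every $\lambda$,

$$V(s)-\lambda=\pi(0|s)\Big[\sum_{a\in s}(c_a-\lambda)v(a|s)-\lambda\Big].\tag{7}$$

**The oracle.** Maximize $F(\cdot,u)$, which is an MNL problem, and call the optimal value $\lambda$. Delete the products priced below $\lambda$ from the maximizer. This preserves $F\ge\lambda$, so the remaining set maximizes $r(\cdot,u)$.

**Inequality (3).** Take $\lambda=r(s,u)$. Then $F(s,u)\ge\lambda$ and $0\le c_a-\lambda\le1$ for $a\in s$. By (7),

$$\lambda-V(s)\le\pi(0|s)\sum_{a\in s}(c_a-\lambda)\big(\phi(u_a)-v(a|s)\big)\le4\sum_{a\in s}q(a|s)\big(u_a-P(a|s)\big)_+.$$

**Inequality (4).** Write $V^*=V(s^*)$ and $s'=\{a\in s^*:c_a\ge V^*\}$. If $s'\ne s^*$, then (5) and (7) give

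$$\sum_{a\in s'}(c_a-V^*)v(a|s')>\sum_{a\in s^*}(c_a-V^*)v(a|s^*)=V^*.$$

By (7) this means $V(s')>V^*$, a contradiction. So every price in $s^*$ is at least $V^*$.

Let $\lambda=r(s^*,u)$. We may assume $\lambda<V^*$, and then $\lambda=F(s^*,u)$. By (7),

$$V^*-\lambda=\pi(0|s^*)\sum_{a\in s^*}(c_a-\lambda)\big(v(a|s^*)-\phi(u_a)\big)\le4\sum_{a\in s^*}q(a|s^*)\big(P(a|s^*)-u_a\big)_+.\qquad∎$$

## Appendix C: Proof of Theorem 4

For $\gamma\le B$, let $T_\gamma\ge n$ be the least horizon at which the bound of Theorem 3, with $\zeta=0$, is at most $\gamma T_\gamma/4$. Then

$$T_\gamma=O\!\left(\frac{B^2nM}{\gamma^2}\log^4\frac{2BnM}{\gamma}\right).$$

A *trial* runs Algorithm 1 afresh for $T_\gamma$ rounds and outputs the set played in a uniformly random round. A trial *against* $\hat s$ does the same after subtracting $\gamma$ from $r(\hat s,\cdot)$. The two best sets for $r$ suffice to maximize this modified function.

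Subtracting $\gamma$ from $V(\hat s)$ as well preserves both assumptions. Theorem 3 therefore bounds the modified regret against $s^*$ by $\gamma T_\gamma/4$. This has three consequences.

1. Every trial has true expected regret at most $2\gamma T_\gamma$.
2. If $\hat s\ne s^*$, a trial against $\hat s$ outputs $\hat s$ with probability at most $1/4$. Indeed, all modified gaps are nonnegative, and that of $\hat s$ is at least $\gamma$.
3. If $\gamma\le\epsilon/2$, an ordinary trial and a trial against $s^*$ each output $s^*$ with probability at least $3/4$. In both cases every other set has gap at least $\gamma$.

Put $w=\lceil16\ln(2T)\rceil$. In stage $i=1,2,\dots$, use $\gamma_i=B2^{-i}$. Run $w$ ordinary trials, and let $\hat s$ be their most frequent output. Then run $w$ trials against $\hat s$. If more than half of these output $\hat s$, play $\hat s$ for all remaining rounds. Otherwise go to the next stage.

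Let $i^*$ be the first stage with $\gamma_i\le\epsilon/2$, so that $\gamma_{i^*}>\epsilon/4$. By fact 2 and Hoeffding's inequality, each stage commits to a wrong set with probability at most $e^{-w/8}$. By fact 3, stage $i^*$, if reached, fails to commit to $s^*$ with probability at most $2e^{-w/8}$. At most $T$ stages begin before the horizon, so the total failure probability is at most $(T+2)e^{-w/8}\le1/T$.

By (3) and (4), every set selected in a trial has gap at most $BM+\gamma+Bn\le3Bn$. Failures thus add at most $3Bn$ to the regret. True gaps are nonnegative, so stopping a trial at the horizon cannot increase its regret. Fact 1 now gives

$$R(T)\le3Bn+\sum_{i\le i^*}4w\,\gamma_iT_{\gamma_i}=O\!\left(\frac{B^2nM\log(2T)}{\epsilon}\,\log^4\frac{2BnM}{\epsilon}\right).\qquad∎$$
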